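# Elementary Proofs for the Likelihood Ratio Test and Pairwise Bounds in the Binary Instrumental Variable Model

Claude

*Autonomous unpublished manuscript*

## Abstract

For the binary instrumental variable model, Ramsahai (2008) showed that the likelihood ratio statistic for the instrumental inequalities has limiting tail probability $\frac12\mathbb P(\chi^2_1\ge t)$, $t>0$, at boundary distributions with no empty cells. His proof uses Chernoff's theorem and tangent cones. A direct proof is given here. For a table with no empty cells, the inequality $\log z\le z-1$ gives the constrained maximum likelihood estimate explicitly. The statistic is then exactly the squared positive part of a standardised difference of two proportions, and the central limit theorem in one dimension completes the proof. The same formula gives the asymptotic power function, uniformly over distributions whose cells are bounded away from zero. The sharp causal bounds from pairwise marginals in the binary model, originally found by computer, are also derived by hand.

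# Chapter 1. Introduction

When an instrument $A$, a treatment $B$ and a response $C$ are binary, the instrumental variable (IV) model imposes four linear inequalities on the observable distribution (Pearl, 1995). A likelihood ratio test of these inequalities was developed in the thesis of Ramsahai (2008) and in Ramsahai and Lauritzen (2011). The main theorem of that analysis, Theorem 5.1 of the thesis, gives the null distribution of the statistic. Its companion, Theorem 5.7, gives the power function.

The proofs in the thesis use differentiability in quadratic mean and the general limit theorem for likelihood ratios (Chernoff, 1954; Thm 16.7, van der Vaart, 1998). They also use the convergence of local parameter sets to tangent cones (Geyer, 1994) and the Chernoff regularity of semi-algebraic sets (Drton, 2009). None of this is needed here, and no limit theorem for likelihood ratios is assumed.

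The closest earlier work is Wang, Robins and Richardson (2017). They observe that each inequality compares two binomial proportions, and that the four left-hand sides sum to two. Both observations are used below. They combine four separate tests by a multiplicity adjustment, as an alternative to the constrained optimisation of the likelihood approach. The step added here is to solve that optimisation, which shows that the joint likelihood ratio statistic is itself the statistic of a single $2\times2$ table.

The devices used in the solution are classical. They are the pooling of proportions which violate an order (Ayer et al., 1955; Bartholomew, 1959) and the proportional rescaling of cells (Deming and Stephan, 1940).

## 1.1 Overview

The contributions are as follows.

- Theorem 5.1 of the thesis is proved in §2.2 from $\log z\le z-1$, Taylor's theorem in one variable and the normal approximation to the binomial.
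- The power function is derived from the same lemma in §2.3, uniformly when the cells are bounded away from zero.
- The pairwise constraints and bounds of the thesis are proved valid and sharp in Chapter 3, without enumerating vertices or facets. That chapter is independent of Chapter 2.

Limitations are discussed in Chapter 4.

# Chapter 2. Significance test for the instrumental inequalities

## 2.1 Constraints and likelihood

Let $A\in\{1,2\}$, $B,C\in\{0,1\}$ and $\zeta_{cb.a}=\mathbb P(C=c,B=b\mid A=a)$. Let $\mathcal Z$ be the set of all such pairs of distributions. A point of $\mathcal Z$ is *positive* if all eight cells are positive. The null hypothesis is the set $\mathcal Z_0$ on which

$$\zeta_{cb.1}+\zeta_{\bar cb.2}\le1\qquad\text{for all }(c,b),\tag{2.1}$$

where $\bar c=1-c$. For $j=(c,b)$ write

$$x_j(\zeta)=\zeta_{cb.1},\qquad y_j(\zeta)=1-\zeta_{\bar cb.2},\qquad\Delta_j=x_j-y_j,$$

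so that inequality $j$ is $\Delta_j\le0$. The four sums in Eq.(2.1) use each cell once and total two. For $j\ne k$, therefore, $\Delta_j+\Delta_k$ is minus the sum of the four cells not involved, and

$$\Delta_j(\zeta)+\Delta_k(\zeta)\le-4\min_{a,b,c}\zeta_{cb.a}\le0.\tag{2.2}$$

In particular, $\mathcal F_j=\{\zeta\in\mathcal Z:\Delta_j(\zeta)=0\}$ lies entirely in $\mathcal Z_0$. The boundary of $\mathcal Z_0$ in $\mathcal Z$ is $\bar{\mathcal Z}_0=\bigcup_j\mathcal F_j$.

The data are independent multinomial samples of sizes $n_1$ and $n_2$ from the two arms, with relative frequencies $\pi\in\mathcal Z$. Put $n=n_1+n_2$ and $m=n_1n_2/n$. The log-likelihood ratio statistic is

$$\Lambda=\min_{\zeta\in\mathcal Z_0}D(\pi;\zeta),\qquad D(\xi;\zeta)=2\sum_{a,b,c}n_a\,\xi_{cb.a}\log\frac{\xi_{cb.a}}{\zeta_{cb.a}},$$

and a minimiser $\pi^0$ is a maximum likelihood estimate (m.l.e.) under the null hypothesis.

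All limits are taken as $\min(n_1,n_2)\to\infty$, with no condition on $n_1/n_2$. Throughout, $Z$ is standard normal with distribution function $\Phi$.

Under $\zeta$, the variables $x_j(\pi)$ and $y_j(\pi)$ are independent binomial proportions with means $x=x_j(\zeta)$ and $y=y_j(\zeta)$. Hence $W_j=\sqrt m\,\{\Delta_j(\pi)-\Delta_j(\zeta)\}$ has variance

$$\{n_2x(1-x)+n_1y(1-y)\}/n\le\tfrac14 .$$

It is a sum of independent centred terms, each at most $\min(n_1,n_2)^{-1/2}$ in absolute value. By Lindeberg's central limit theorem (Thm 27.2, Billingsley, 1995), such a sum converges to $N(0,v)$ if its variance converges to $v>0$. Thus, even when $\zeta$ depends on the sample sizes,

$$W_j\xrightarrow{d}\sqrt{p(1-p)}\,Z\qquad\text{if }x_j(\zeta),\,y_j(\zeta)\to p\in(0,1).\tag{2.3}$$

## 2.2 Null distribution of the statistic

**Theorem 2.1. (null distribution; Thm 5.1, Ramsahai, 2008)** *A positive table outside $\mathcal Z_0$ has a unique m.l.e. $\pi^0$, which is a positive point of $\bar{\mathcal Z}_0$. For samples drawn from $\zeta=\pi^0$, or from any other positive $\zeta\in\bar{\mathcal Z}_0$,*

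$$\lim\mathbb P_\zeta(\Lambda\ge t)=\tfrac12\,\mathbb P(\chi_1^2\ge t)\qquad\text{for every }t>0.$$

A table inside $\mathcal Z_0$ has observed statistic $t=0$ and p-value one, as in Eq.(5.4) of the thesis. The proof of Theorem 2.1 requires one lemma.

**Lemma 2.2. (explicit estimate and statistic)** *Let $\xi\in\mathcal Z$ be positive, fix $j=(c,b)$ and put*

$$x=x_j(\xi),\qquad y=y_j(\xi),\qquad r=(n_1x+n_2y)/n.$$

*Form a positive point $\xi^j\in\mathcal F_j$ from $\xi$ by multiplying*

- *cell $(c,b)$ of arm 1 by $r/x$, and its other three cells by $(1-r)/(1-x)$,*
- *cell $(\bar c,b)$ of arm 2 by $(1-r)/(1-y)$, and its other three cells by $r/y$.*

*Then $\xi^j$ is the unique minimiser of $D(\xi;\zeta)$ over all $\zeta\in\mathcal Z$ with $(x-y)\Delta_j(\zeta)\le0$. Moreover, for some $s$ between $x$ and $y$,*

$$D(\xi;\xi^j)=\frac{m(x-y)^2}{s(1-s)}.\tag{2.4}$$

**Proof of lemma 2.2.** Note that $n_1(x-r)=-n_2(y-r)=m(x-y)$. Only positive $\zeta$ need be considered, since otherwise $D(\xi;\zeta)=\infty$. Put $p=x_j(\zeta)$ and $q=y_j(\zeta)$. From $\log z\le z-1$,

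$$\begin{aligned}
\tfrac12\{D(\xi;\xi^j)-D(\xi;\zeta)\}
&=\sum_{a,b,c}n_a\,\xi_{cb.a}\log\frac{\zeta_{cb.a}}{\xi^j_{cb.a}}\\
&\le n_1\Big\{\frac{xp}{r}+\frac{(1-x)(1-p)}{1-r}-1\Big\}+n_2\Big\{\frac{yq}{r}+\frac{(1-y)(1-q)}{1-r}-1\Big\}\\
&=\frac{n_1(x-r)(p-r)+n_2(y-r)(q-r)}{r(1-r)}\\
&=\frac{m(x-y)(p-q)}{r(1-r)}\ \le\ 0.
\end{aligned}$$

The first inequality is strict unless $\zeta=\xi^j$, which proves the first claim.

Next, $D(\xi;\xi^j)=2n_1f(x)+2n_2f(y)$, where

$$f(z)=z\log\frac zr+(1-z)\log\frac{1-z}{1-r},\qquad f(r)=f'(r)=0,\qquad f''(z)=\frac1{z(1-z)}.$$

By Taylor's theorem, for some $s_1,s_2$ between $x$ and $y$,

$$D(\xi;\xi^j)=n_1(x-r)^2f''(s_1)+n_2(y-r)^2f''(s_2).$$

The two coefficients sum to $m(x-y)^2$, so the intermediate value theorem gives Eq.(2.4). □

**Proof of theorem 2.1.** Suppose that a positive $\pi$ violates inequality $j$. By Lemma 2.2, $\pi^j$ uniquely minimises $D(\pi;\cdot)$ over $\{\Delta_j\le0\}\supseteq\mathcal Z_0$. Since $\pi^j\in\mathcal F_j\subseteq\mathcal Z_0$, it is the m.l.e. This proves the first statement.

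Now sample from a positive $\zeta\in\mathcal F_j$, with $p=x_j(\zeta)=y_j(\zeta)$. By Eq.(2.2), the other three inequalities are strict at $\zeta$. By the law of large numbers, with probability tending to one, $\pi$ is positive and satisfies those three. On that event

$$\Lambda=\frac{\max(W_j,0)^2}{s(1-s)}$$

for some $s$ between $x_j(\pi)$ and $y_j(\pi)$. Indeed, this is Eq.(2.4) if $\Delta_j(\pi)>0$, and both sides vanish otherwise.

Since $s\to p$ in probability, Eq.(2.3) and Slutsky's lemma give $\Lambda\xrightarrow{d}\max(Z,0)^2$. For $t>0$, therefore,

$$\mathbb P_\zeta(\Lambda\ge t)\to\mathbb P(Z\ge\sqrt t)=\tfrac12\,\mathbb P(\chi^2_1\ge t).\qquad\square$$

## 2.3 Power of the test

For positive $\zeta$, let

$$\lambda(\zeta)=\min_{\zeta^*\in\bar{\mathcal Z}_0}D(\zeta;\zeta^*),\qquad R(\zeta)=\begin{cases}+\sqrt{\lambda(\zeta)}&\zeta\notin\mathcal Z_0,\\-\sqrt{\lambda(\zeta)}&\zeta\in\mathcal Z_0.\end{cases}$$

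This is the $\lambda$ defined in the proof of Theorem 5.7 of the thesis. The statement of that theorem expresses $\lambda$ by squared distances. These must be understood in the information metric, as the factor $s(1-s)$ in Eq.(2.4) shows.

**Theorem 2.3. (uniform power function; cf. Thm 5.7, Ramsahai, 2008)** *Fix $t>0$ and $\epsilon>0$. Uniformly over all $\zeta\in\mathcal Z$ whose cells are at least $\epsilon$,*

$$\mathbb P_\zeta(\Lambda\ge t)=1-\Phi\{\sqrt t-R(\zeta)\}+o(1).$$

**Proof of theorem 2.3.** For positive $\xi$, let

$$R_j(\xi)=\frac{\sqrt m\,\Delta_j(\xi)}{\sqrt{s(1-s)}},$$

with $s$ from Eq.(2.4). By Lemma 2.2, $R_j(\xi)^2$ is the minimum of $D(\xi;\cdot)$ over $\mathcal F_j$. If $\xi\in\mathcal Z_0$, every $R_j(\xi)$ is at most zero. If $\xi$ violates inequality $j$, then only $R_j(\xi)$ is positive, and $\xi^j$ minimises $D(\xi;\cdot)$ over all of $\mathcal Z_0$. In both cases $R(\xi)=\max_jR_j(\xi)$. Also, for positive $\pi$, the events $\Lambda\ge t$ and $R(\pi)\ge\sqrt t$ coincide.

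By compactness, it suffices to consider sequences of sample sizes and parameters $\zeta_n$ along which $\zeta_n\to\zeta$ and $R_j(\zeta_n)\to\rho_j\in[-\infty,\infty]$ for each $j$. Under $\zeta_n$, Chebyshev's inequality gives $\pi\to\zeta$ in probability. With probability tending to one, therefore, $\pi$ is positive and all the values of $s$ lie in $[\epsilon/2,1-\epsilon/2]$. Moreover,

$$\sqrt m\,\Delta_j(\pi)=\sqrt m\,\Delta_j(\zeta_n)+W_j,$$

where $W_j$ is bounded in probability. There are two cases.

- If $\rho_j$ is infinite, then $R_j(\pi)\to\rho_j$ in probability.
- If $\rho_j$ is finite, then $x_j(\zeta)=y_j(\zeta)=p$, say. The values of $s$ at $\zeta_n$ and at $\pi$ both tend to $p$, so $R_j(\pi)\xrightarrow{d}\rho_j+Z$ by Eq.(2.3).

If $\rho_j>-\infty$ then $\Delta_j(\zeta)\ge0$, and by Eq.(2.2) this holds for at most one $j$. Hence

$$\mathbb P_{\zeta_n}(\Lambda\ge t)\to1-\Phi(\sqrt t-\rho),\qquad\rho=\max_j\rho_j=\lim R(\zeta_n).\qquad\square$$

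The three regimes in Theorem 5.7 of the thesis follow. Let $d$ be the Euclidean distance from $\zeta$ to $\bar{\mathcal Z}_0$. Since

$$|\Delta_j(\zeta)|/\sqrt2\le\operatorname{dist}(\zeta,\mathcal F_j)\le\|\zeta-\zeta^j\|_1=2|\Delta_j(\zeta)|,$$

$|R(\zeta)|$ has exact order $\sqrt m\,d$ when the cells are at least $\epsilon$. Suppose that $n_1$ and $n_2$ are proportional to $n$. If $\sqrt n\,d\to\infty$, the power tends to zero inside $\mathcal Z_0$ and to one outside. If $d=O(n^{-1/2})$, it is $1-\Phi(\sqrt t\mp\sqrt\lambda)+o(1)$, with the upper sign outside $\mathcal Z_0$. For $t=0$ it is trivially one.

Theorem 2.3 also allows the point $\pi^0$ in Theorem 2.1 to change with the sample sizes, provided that its cells remain at least $\epsilon$.

## 2.4 Data analysis

Two of the data sets in Table 5.4 of the thesis violate an inequality. Both have $n_1=n_2=1680$.

For set (iii), $x=629/1680$ and $y=334/1680$. Lemma 2.2 gives $\Lambda=128.2$, in agreement with the reported value.

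For set (i), $x=1140/1680$ and $y=1130/1680$, and Eq.(2.4) gives $0.135<\Lambda<0.137$. This is slightly below the value $0.1477$ obtained there by numerical optimisation. The model is not rejected with either value.

# Chapter 3. Causal bounds from pairwise marginals

Ramsahai (2007, 2008) also bounds the average causal effect when only the distributions of $C$ given $A$ and of $B$ given $A$ are known. Following Dawid (2003), he reduces the model to a finite list of vertices and obtains the facets with the program Polymake.

The reduction, Theorem 4.1 of the thesis, says that the images of a cube and of its vertices under a certain map $\Xi$ have the same convex hull. It has a standard short proof. The map is affine in each coordinate, so $\Xi(\tau)=\mathbb E\,\Xi(V)$, where $V$ is a random vertex with independent coordinates and mean $\tau$.

Neither the reduction nor the computation is needed below. The approach is to describe the two intervention probabilities first, one arm at a time. Richardson and Robins (2024) use this approach for the trivariate bounds of Balke and Pearl (1997).

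## 3.1 Constraints and bounds

In the IV model there is an unobserved $U$ with $A\perp\!\!\!\perp U$ and $C\perp\!\!\!\perp A\mid(B,U)$. Intervention on $B$, denoted by $\|$, leaves the distributions of $U$ and of $C$ given $(B,U)$ unchanged. A model is thus specified by arbitrary random variables

$$\phi_b=\mathbb P(C=0\mid B=b,U),\qquad\delta_a=\mathbb P(B=1\mid A=a,U)$$

with values in $[0,1]$. They determine

$$\begin{aligned}
\gamma_a&=\mathbb P(C=0\mid A=a)=\mathbb E\{(1-\delta_a)\phi_0+\delta_a\phi_1\},\\
\theta_a&=\mathbb P(B=0\mid A=a)=1-\mathbb E\,\delta_a,\\
\mu_b&=\mathbb P(C=0\,\|\,B=b)=\mathbb E\,\phi_b .
\end{aligned}$$

The average causal effect of $B$ on $C$ is $\alpha=\mu_0-\mu_1$. Put $\sigma_a=\gamma_a+\theta_a$ and $\omega_a=\gamma_a-\theta_a$, and let $a'$ be the arm other than $a$.

**Theorem 3.1. (sharp pairwise bounds; Eqs.(4.7), (4.9) and (4.10), Ramsahai, 2008)** *Let $\gamma_a,\theta_a\in[0,1]$ for $a=1,2$. A binary IV model with these marginals exists if and only if*

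$$|\gamma_1-\gamma_2|\le\theta_1+\theta_2\le2-|\gamma_1-\gamma_2|.\tag{3.1}$$

*In that case, the attainable values of $\alpha$ are exactly those satisfying*

$$\begin{aligned}
\alpha&\ge\max_a\max\{-\sigma_a,\ \sigma_a-2,\ \sigma_a-\sigma_{a'}-1,\ 2\sigma_a-\gamma_{a'}-3,\ \gamma_{a'}-2\sigma_a\},\\
\alpha&\le\min_a\min\{1-\omega_a,\ 1+\omega_a,\ 1+\omega_a-\omega_{a'},\ 1+\gamma_{a'}-2\omega_a,\ 2+2\omega_a-\gamma_{a'}\}.
\end{aligned}\tag{3.2}$$

All twenty terms come from the three conditions in the following lemma.

**Lemma 3.2. (attainable intervention probabilities)** *Numbers $\gamma_a,\theta_a,\mu_b\in[0,1]$ arise from an IV model if and only if, for each $a$,*

$$|\gamma_a-\mu_0|\le1-\theta_a,\qquad|\gamma_a-\mu_1|\le\theta_a,\qquad0\le\mu_0+\mu_1-\gamma_a\le1.$$

**Proof of lemma 3.2.** Necessity follows from

$$\begin{aligned}
\gamma_a-\mu_0&=\mathbb E\{\delta_a(\phi_1-\phi_0)\},\\
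\gamma_a-\mu_1&=\mathbb E\{(1-\delta_a)(\phi_0-\phi_1)\},\\
\mu_0+\mu_1-\gamma_a&=\mathbb E\{\delta_a\phi_0+(1-\delta_a)\phi_1\}.
\end{aligned}$$

For sufficiency, use the classical coupling with least overlap. Let $U$ be uniform on $[0,1]$, and let $\phi_0$ and $\phi_1$ be the indicators of $\{U<\mu_0\}$ and $\{U>1-\mu_1\}$. Fix $a$. By the third condition,

$$\mathbb E\min(\phi_0,\phi_1)=\max(0,\mu_0+\mu_1-1)\le\gamma_a\le\min(1,\mu_0+\mu_1)=\mathbb E\max(\phi_0,\phi_1).$$

Subtracting $\mu_0$ gives

$$-\mathbb P(\phi_1<\phi_0)\le\gamma_a-\mu_0\le\mathbb P(\phi_1>\phi_0).$$

There is therefore an event of probability $|\gamma_a-\mu_0|$ on which $\phi_1-\phi_0$ equals the sign of $\gamma_a-\mu_0$. Its indicator $\delta'$, used as $\delta_a$, produces the required $\gamma_a$ and has $\mathbb E\,\delta'\le1-\theta_a$.

Exchanging the two treatments gives a $\delta''$ which also produces $\gamma_a$ and has $\mathbb E\,\delta''=1-|\gamma_a-\mu_1|\ge1-\theta_a$. A convex combination of $\delta'$ and $\delta''$ produces both $\gamma_a$ and $\theta_a$. □

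**Proof of theorem 3.1.** The conditions of Lemma 3.2 say that $\mu_0\in[l_0,u_0]$, $\mu_1\in[l_1,u_1]$ and $\mu_0+\mu_1\in[l,u]$, where

$$\begin{aligned}
l_0&=\max(0,\sigma_1-1,\sigma_2-1),&u_0&=\min(1,1+\omega_1,1+\omega_2),\\
l_1&=\max(0,\omega_1,\omega_2),&u_1&=\min(1,\sigma_1,\sigma_2),\\
l&=\max(\gamma_1,\gamma_2),&u&=1+\min(\gamma_1,\gamma_2).
\end{aligned}$$

Always $l\le u$, while $l_0\le u_0$ and $l_1\le u_1$ together reduce to Eq.(3.1). Hence Eq.(3.1) is necessary. It is sufficient because $[l_0+l_1,u_0+u_1]$ then meets $[l,u]$. Indeed, for each $a$,

$$\begin{aligned}
l_0+l_1&\le\max(\gamma_a,\theta_{a'})+\max(\gamma_a,1-\theta_{a'})\le1+\gamma_a,\\
u_0+u_1&\ge\min(\gamma_a,1-\theta_{a'})+\min(\gamma_a,\theta_{a'})\ge\gamma_a.
\end{aligned}$$

A value $\alpha$ is attainable exactly when some $\mu_1$ lies in all three intervals

$$[l_0-\alpha,\,u_0-\alpha],\qquad[l_1,\,u_1],\qquad[(l-\alpha)/2,\,(u-\alpha)/2].$$

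This happens when no left endpoint exceeds any right endpoint. Given Eq.(3.1), that condition is

$$\max(l_0-u_1,\ 2l_0-u,\ l-2u_1)\le\alpha\le\min(u_0-l_1,\ u-2l_1,\ 2u_0-l).$$

Substituting the endpoints gives the terms of Eq.(3.2), together with some redundant ones.

- The extra lower bounds are $-1$, $-1-\gamma_a$, $\gamma_a-2$, $-\sigma_a-\theta_a$ and $\sigma_a-2-(1-\theta_a)$. None exceeds $\max(-\sigma_a,\sigma_a-2)$, which is at least $-1$.
- The extra upper bounds are $1$, $1+\gamma_a$, $2-\gamma_a$, $1-\omega_a+\theta_a$ and $1+\omega_a+(1-\theta_a)$. None is below $\min(1-\omega_a,1+\omega_a)$, which is at most $1$. □

# Chapter 4. Discussion

**Testing the model**

The general likelihood theory can be avoided because of Eq.(2.2). Once one inequality is made an equality, the other three hold automatically. The optimisation therefore has a single constraint and an explicit solution.

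Positivity is assumed here, as it is in the original theorems. With empty cells, two inequalities can be equalities at once (Wang, Robins and Richardson, 2017), and no limit is claimed for that case. The test for non-binary models is not treated.

**Computing the bounds**

Lemma 3.2 treats the arms separately, so it holds for an instrument with any finite number of levels. The criterion in Eq.(3.1) is claimed only for two levels, since its proof uses the fact that each arm $a$ has a single other arm $a'$.
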